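# A Supply-Independent Description of Nondominated Integer Flows for a Fixed Number of Objectives with Small or Random Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The nondominated set of a multi-objective integer minimum cost flow problem can grow without bound with the supplies and capacities. We prove that, for a fixed number $q$ of objectives and small or random costs, its structure does not. A *block* is the set of integer flows obtained by tightening bounds on single arcs. For a network with $m$ arcs and integer costs of absolute value at most $C$, some minimal complete set of efficient flows is a disjoint union of $O((mC)^{2q^2+7q})$ blocks of dimension at most $q-1$, whatever the supplies and capacities. For independent costs in $[-1,1]$ with densities at most $\phi$, with probability at least $1-\delta$, the whole efficient set is a disjoint union of $\mathrm{poly}(m,\phi,1/\delta)$ such blocks and is determined by the first $O(\log(m\phi/\delta))$ bits of each cost. Monte Carlo algorithms find the blocks in time polynomial in these bounds and in the binary length of the supplies and capacities. Given the blocks and rational costs, the nondominated vectors, including the non-supported ones, can be counted in polynomial time and, after polynomial preprocessing, listed with a constant number of arithmetic operations per vector.

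*Keywords:* Multi-objective Integer Minimum Cost Flow; Circulations; Smoothed Analysis; Enumeration.

## 1. Introduction

A minimum cost flow with one objective can be found in time polynomial in the logarithm of the supplies and capacities [1]. In the Multi-objective Integer Minimum Cost Flow Problem (MOIMCF), surveyed in [16], even a single cycle can have as many nondominated vectors as it has units of capacity. The work per vector grows as well. Sedeño-Noda [26] solves the problem by splitting the feasible set with bounds on single arcs, and reports that the number of partitions per vector increases with the supply. On six instances with large supply, at least 94% of the partitions are sterile, that is, they contribute no nondominated vector. Reducing this work is the main question left open there. We ask whether the efficient flows can be described by few partitions of the same kind, none of them sterile, whose number has a bound that does not involve the supply.

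Some restriction on the costs is needed, since unless P = NP there is no output-polynomial algorithm even for biobjective shortest paths [5]. For small integer costs and fixed $q$, the method of Camerini et al. [8] is polynomial in the values of the capacities. With capacities in binary, Onn and Rozenblit [23] compute the extreme vectors, and Lassota and Ligthart [20] solve one flow problem with a fixed number of side constraints in randomized polynomial time. Combined with a search-region method [18], the latter result finds the nondominated vectors one by one, but there may be exponentially many. Könen and Stiglmayr [19] list the supported flows in output-polynomial time. De Loera et al. [10] encode and count the whole nondominated set in polynomial time when the number of variables is fixed.

For random costs, smoothed analysis gives polynomial algorithms for binary programs that have pseudo-polynomial ones [4], and an extension to integer variables of polynomial range [25]. It also bounds the expected number of efficient solutions [24, 21, 7]. For integer variables this bound is polynomial in their range, and it must grow with that range. Bounds free of the capacities are known for single-objective flows [13, 6]. We know of no polynomial description of the nondominated set of a general network with binary capacities in either cost model.

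We obtain three results, all for fixed $q$. First, for integer costs bounded by $C$, a minimal complete set is a disjoint union of $\mathrm{poly}(m,C)$ blocks of dimension at most $q-1$ (Theorem 1). Second, for independent costs with bounded densities, with high probability the entire efficient set is unchanged by every cost perturbation of inverse polynomial size, and it is a disjoint union of polynomially many such blocks (Theorem 2). These bounds do not depend on the supplies or capacities, and in both cases the blocks are found by a Monte Carlo algorithm. Third, the blocks give polynomial-time counting and enumeration without sterile branches (Corollary 1).

The starting point is the observation of [26] that efficiency is a property of the residual network. We show that only short circulations, applied near polynomially many low-dimensional faces, matter. The idea of repeating a local solution along a face goes back to Gomory [14] and to standard pairs [17]. Short circulations come from the proximity argument of [12, 2]. Counting faces with a random objective is in the spirit of [6, 9], and rounding random costs follows [4, 24]. The main new step for random costs exposes them in two stages. Their leading digits determine polynomially many subproblems of bounded range, and the remaining digits remove the near-ties in all these subproblems.

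Sections 2 and 3 give the common tools. Sections 4 and 5 treat small and random costs. Section 6 deals with counting and enumeration, and Section 7 concludes.

## 2. Flows, circulations and blocks

Let $G=(V,A)$ be a directed graph with arcs $1,\dots,m$, where $m\ge2$. We assume that $G$ is connected; otherwise spanning trees are replaced by maximal forests. The balances $b$ and the bounds $l\le u$ are integer, and $\langle b,l,u\rangle$ is their binary length. Let $X=X(l,u)\neq\emptyset$ be the set of integer vectors $x$ with $l\le x\le u$ and

$$\sum_{e\in\delta^+(i)}x_e-\sum_{e\in\delta^-(i)}x_e=b_i,\qquad i\in V. \tag{1}$$

A cost matrix $c$ defines $c(x)=(c^1(x),\dots,c^q(x))$, where $c^r(x)=\sum_e c^r_ex_e$. We write $y\prec_D y'$ if $y\le y'$ and $y\ne y'$. A flow $x\in X$ is *efficient* if no $x'\in X$ has $c(x')\prec_D c(x)$. The vectors of the efficient flows form $Y_N$. A *minimal complete set* is a subset of $X$ that $c$ maps bijectively onto $Y_N$.

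Throughout, $q\ge2$ is fixed, and hidden constants and degrees of polynomials may depend on $q$. The norm $\|\cdot\|$ is the largest absolute entry, so $\|c(z)\|\le m\|c\|\|z\|$.

**Definition 1** (Block). A *block* is a nonempty set $X(l',u')$ with integer bounds $l\le l'\le u'\le u$. Its dimension is that of its affine hull.

A *circulation* is a real vector, with arbitrary signs, that satisfies (1) with $b=0$. A *circuit* is the signed incidence vector of a simple cycle of the underlying undirected graph.

**Lemma 1** (Conformal decomposition [1, Section 3.5]). *Every circulation $z$ is a sum $\sum_i\alpha_iw_i$ of at most $m$ circuits that agree with $z$ in sign on their supports, with $\alpha_i>0$. If $z$ is integer, the $\alpha_i$ can be chosen integer.*

### 2.1. The relaxed polytope

To avoid degeneracy we use

$$P=\{x\in\mathbb R^A:\ x\text{ satisfies (1)},\ \ l_e-2^{-e}\le x_e\le u_e+2^{-e}\ \text{ for all } e\}.$$

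The integer points of $P$ are exactly $X$. Every $x^*\in P$ is within distance $m$ of $X$: take $x\in X$, write $x^*-x=\sum_i\alpha_iw_i$ by Lemma 1, and consider $x+\sum_i\lfloor\alpha_i\rfloor w_i$.

At a vertex $B$ of $P$, the arcs outside some spanning tree are at their relaxed bounds. No tree arc is at a relaxed bound, because a nonempty signed sum of distinct negative powers of two is not an integer. Hence this tree $T=T_B$ is unique and $P$ is simple.

For $e\notin T$, let $w_e$ be the fundamental circuit with entry $+1$ on $e$. Put $\sigma_e=1$ if $e$ is at its lower bound and $\sigma_e=-1$ otherwise. Both depend on $B$. Every circulation satisfies $z=\sum_{e\notin T}z_ew_e$, and $B$ minimizes a scalar cost $g$ if and only if $\sigma_eg(w_e)\ge0$ for all $e\notin T$. The faces containing $B$ are

$$F(B,J)=\{x\in P:\ x_e=B_e\text{ for } e\notin T\cup J\},\qquad J\subseteq A\setminus T.$$

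This face has dimension $|J|$. Its relative interior consists of its points at which all arcs of $T\cup J$ are strictly between their relaxed bounds.

**Lemma 2** (Few candidate vertices). *Given a scalar cost $g$ and $J\subseteq A$, at most $2^{|J|}$ vertices $B$ satisfy $J\cap T_B=\emptyset$ and $\sigma_eg(w_e)>0$ for all $e\notin T_B\cup J$.*

*Proof.* Such a vertex is the unique minimizer of $g$ over $\{x\in P:x_J=B_J\}$, and $B_J$ takes at most $2^{|J|}$ values. ∎

**Lemma 3** (Listing optimal vertices). *Let $\mathcal G$ be a set of scalar costs, given as an affine image of a polyhedron, with rational data. The vertices that minimize some $g\in\mathcal G$ can be listed in polynomial time per vertex.*

*Proof.* Along a segment of $\mathcal G$ the optimal face changes finitely often, and at each change it contains the preceding and the following optimal faces. The vertices in question are therefore connected in the graph of $P$. Search this graph by pivoting, and test each neighbour with a linear program. ∎

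## 3. Windows along a face

For $x^*\in F(B,J)$, define its *anchor*

$$a=x^*-\sum_{e\notin T}(x^*_e-\lfloor x^*_e\rfloor)\,w_e .$$

The anchor satisfies (1) and is integer outside $T$, so it is integer. It may violate the bounds. We have $\|a-x^*\|\le m$, and $a$ belongs to the $|J|$-dimensional affine lattice

$$\mathcal A(B,J)=\{a\in\mathbb Z^A:\ a\text{ satisfies (1)},\ a_e=\lfloor B_e\rfloor\text{ for } e\notin T\cup J\}.$$

**Definition 2** (Window and class). For an integer $K\ge1$, the *window* of $a$ is

$$W_K(a)=\{z:\ \|z\|\le K,\ a+z\in X\}.$$

Two points of $\mathcal A(B,J)$ are in the same *$K$-class* if they give the same sign (negative, zero or positive) to $a_e-h$ for every arc $e$ and every integer $h$ within distance $K$ of $l_e$ or of $u_e$.

**Lemma 4** (Few windows). *If $|J|\le q$, then $\mathcal A(B,J)$ has $O((mK)^q)$ $K$-classes. They can be listed in time polynomial in $m$, $K$ and $\langle b,l,u\rangle$. Each is defined by (1) and integer, possibly infinite, bounds on single arcs, and all its points have the same window.*

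*Proof.* The classes correspond to sign vectors of $O(mK)$ affine functions on a space of dimension at most $q$, which gives the count. To list them, introduce the functions one at a time and discard empty classes by solving a feasible flow problem. For integer $|z_e|\le K$, the signs decide whether $l_e-z_e\le a_e\le u_e-z_e$, so they determine the window. ∎

## 4. Small integer costs

In this section $c$ is integer and $\|c\|\le C$ for an integer $C\ge1$. Put $D=mC$ and $L=(2qD+1)^q$. Every circuit $w$ has $\|c(w)\|\le D$.

### 4.1. Short circulations

The two lemmas of this subsection use known arguments [12, 2, 8, 20]. We include them in the form that we need.

**Lemma 5** (Short circulations).

*(i) If $z$ is an integer circulation with $c(z)\prec_D0$, there is an integer circulation $z'$, componentwise between $0$ and $z$, with $c(z')\prec_D0$ and $\|z'\|\le L$.*

*(ii) If $x^*\in P$ and $c(x^*)\in c(X)$, some $x\in X$ has $c(x)=c(x^*)$ and $\|x-x^*\|\le mL$.*

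*Proof.* By the Steinitz lemma [15], vectors of $\mathbb Z^q$ of norm at most $D$ with sum zero can be ordered so that all partial sums have norm at most $qD$. If there are more than $L$ vectors, two partial sums coincide. By induction, every such sequence splits into zero-sum groups of at most $L$ terms.

(i) Write $z$ as a conformal sum of circuits, with repetitions, and write $-c(z)$ as a sum of unit vectors. Split the sequence formed by the circuit costs and these unit vectors. Let $z'$ be the sum of the circuits in a group that contains a unit vector.

(ii) Choose $x\in X$ with $c(x)=c(x^*)$ closest to $x^*$ in the 1-norm, and write $x-x^*=\sum_i\alpha_iw_i$ by Lemma 1. The vector

$$\sum_i(\alpha_i-\lfloor\alpha_i\rfloor)c(w_i)=-\sum_i\lfloor\alpha_i\rfloor c(w_i)$$

is integer and has norm at most $mD$. It is therefore a sum of $m$ auxiliary integer vectors of norm at most $D$. Split the sequence formed by these vectors and $\lfloor\alpha_i\rfloor$ copies of each $c(w_i)$. Every group contains an auxiliary vector, since otherwise subtracting its circuits from $x$ would give a closer flow of $X$ with the same cost. Hence $m+\sum_i\lfloor\alpha_i\rfloor\le mL$, and $\|x-x^*\|\le\sum_i\alpha_i\le mL$. ∎

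**Lemma 6** (Circulations of given cost). *Let $v\in\mathbb Z^q$ and let $l',u'$ be integer vectors of norm at most $K$. With error probability at most $\beta$, and in time polynomial in $m$, $K$, $C$ and $\log(1/\beta)$, one can find an integer circulation $z$ with $l'\le z\le u'$ and $c(z)=v$, or report that none exists.*

*Proof.* We may assume $l'\le u'$ and $\|v\|\le mKC$. Combine the $q$ equations into one, using the base $4mKC+1$. Shift by $l'$, which creates balances $b'$, and split every arc into arcs of unit capacity.

Form a bipartite graph with one vertex for each unit arc and $b'_i+\operatorname{indeg}(i)$ copies of each node $i$. If one of these numbers is negative, there is no solution. Join a unit arc $(i,j)$ to the copies of $i$ with its cost as weight, and to the copies of $j$ with weight zero. The unit arcs matched to their tails in a perfect matching form a feasible flow of the same weight, and every feasible flow arises in this way. A perfect matching of given weight, for polynomially bounded weights, is found in randomized polynomial time [22, 8]. ∎

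### 4.2. Covering the objective space by few faces

**Proposition 1** (Covering faces). *There are $O(m^{3q}D^{q^2})$ distinct faces $F(B,J)$ such that, for each of them, the vectors $c(w_e)$, $e\in J$, are linearly independent, and $c$ maps the union of their relative interiors bijectively onto $c(P)$. Such faces can be found and verified with probability at least $1/2$ in time polynomial in $m$, $C$ and $\langle b,l,u\rangle$.*

*Proof.* Let $\Omega=4\cdot3^{m(q+1)}$ and choose a scalar cost $p$ uniformly from $\{1,\dots,\Omega\}^A$. Call a face *lower* if, for some $\mu\in\mathbb R^q$, all its points minimize $p-\mu c$ over $P$.

*Genericity.* Consider $j+1$ linearly independent circuits whose $c$-vectors have rank $j$. Their span contains a nonzero $z$ with $c(z)=0$, unique up to scaling. Call $p$ *generic* if $p(z)\ne0$ for every such set of circuits. There are at most $3^{m(q+1)}$ sets, so $p$ is generic with probability at least $3/4$. For generic $p$, every vertex $B$ and every $\mu$,

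$$\text{the vectors } c(w_e)\text{ with } e\notin T \text{ and } (p-\mu c)(w_e)=0\text{ are linearly independent.} \tag{2}$$

Indeed, a minimal dependent subset would give a $z$ as above with $p(z)=\mu c(z)=0$. In particular, $c$ is injective on every lower face.

*Bijection.* Let $y\in c(P)$. By linear programming duality, the points of lower faces with cost $y$ are exactly the minimizers of $p$ over $\{x\in P:c(x)=y\}$, and these minimizers all lie in one lower face. By injectivity there is exactly one. Since faces of lower faces are lower, the lower faces have the required property.

*Counting.* Let $d\le q$ be the dimension of the space of cost vectors of circulations. Let $p$ be generic and let $B$ be a lower vertex. The vectors $\mu$ for which $B$ is optimal form a polyhedron whose constraint matrix has rank $d$. On a minimal face of this polyhedron, $d$ independent constraints are tight; let $J$ be their arcs. By (2), no other constraint is tight. Give $B$ the *label* consisting of $J$ and the values $c(w_e)$ and $p(w_e)$ for $e\in J$. There are at most $m^d(2D+1)^{qd}(3m\Omega)^d$ possible labels.

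Fix a label and a solution $\mu$ of its equations $\mu c(w_e)=p(w_e)$, $e\in J$. All solutions define the same function $\mu c$ on circulations. A vertex $B$ can receive this label only if $J\cap T_B=\emptyset$ and

(a) $\sigma_e(p-\mu c)(w_e)>0$ for all $e\notin T_B\cup J$, and

(b) $p(w_e)$ has the prescribed value for every $e\in J$.

Event (a) depends only on the entries of $p$ outside $J$. Given these entries, (b) has probability at most $\Omega^{-d}$. By Lemma 2, the probabilities of (a), summed over $B$, total at most $2^d$. Summing over labels, the number of lower vertices, counted as zero for non-generic $p$, has expectation at most $R=(6m^2)^q(2D+1)^{q^2}$. Thus with probability at least $1/2$, $p$ is generic and has at most $4R$ lower vertices, hence at most $4R(m+1)^q$ lower faces.

*Computation.* List the lower vertices by Lemma 3, and give up if there are more than $4R$. For each of them and each $J$ with $|J|\le q+1$, test by linear programming whether $F(B,J)$ is lower. Accept if the vectors $c(w_e)$, $e\in J$, are independent for all lower pairs. This verifies injectivity on all lower faces, which is all that the bijection needs. Keep one pair $(B,J)$ per face. ∎

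### 4.3. The partition

**Theorem 1** (Small costs). *Fix $q$. If $c$ is integer and $\|c\|\le C$, then for all $b,l,u$ with $X\neq\emptyset$, some minimal complete set is a disjoint union of $O((mC)^{2q^2+7q})$ blocks of dimension at most $q-1$. A randomized algorithm finds such blocks with probability at least $1-\beta$, in time polynomial in $m$, $C$, $\langle b,l,u\rangle$ and $\log(1/\beta)$.*

*Proof.* Put $K_0=mL+m$ and $K=K_0+L$. Let $(B,J)$ be one of the pairs of Proposition 1. An *offset* is a circulation $\xi$ such that

$$c(\xi)\in\mathbb Z^q,\qquad 0\le\xi_e<1\ \ (e\in J),\qquad \xi_e=B_e-\lfloor B_e\rfloor\ \ (e\notin T\cup J).$$

We have $\|c(\xi)\|\le mD$, and $c(\xi)$ determines $\xi$. So there are at most $(2mD+1)^q$ offsets, and they are found by solving linear systems. For an offset $\xi$ and a $K$-class $\Gamma$ of $\mathcal A(B,J)$, let

$$Q=\{a\in\Gamma:\ a+\xi\text{ lies in the relative interior of }F(B,J)\}.$$

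This set is defined by (1) and integer bounds on single arcs. A point of the relative interior with integer cost vector has exactly one representation $a+\xi$, in which $a$ is its anchor. By Proposition 1, every $y\in c(P)\cap\mathbb Z^q$ therefore equals $c(a)+c(\xi)$ for exactly one choice of $(B,J)$, $\xi$, $\Gamma$ and $a\in Q$.

Consider a nonempty $Q$, and let $W$ be the common window $W_K(a)$ of its points. Suppose that no $z\in W$ satisfies $\|z\|\le K_0$ and $c(z)=c(\xi)$. By Lemma 5(ii), none of the vectors $c(a)+c(\xi)$, $a\in Q$, is then attained in $X$, and we discard $Q$.

Otherwise fix one such $z$. The set $Q+z$ is a block that attains each of these vectors once. By Lemma 5(i), $a+z$ is dominated if and only if some $z'\in W$ has $c(z')\prec_Dc(z)$. This condition does not depend on $a$. We keep $Q+z$ exactly when no such $z'$ exists. The blocks kept are disjoint, and their union is a minimal complete set. Their number is

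$$O\big(m^{3q}D^{q^2}\cdot(mD)^q\cdot(mK)^q\big)=O\big((mC)^{2q^2+7q}\big).$$

A block kept has dimension at most $|J|\le q$. Suppose $|J|=q$. Then some integer combination $z_1$ of the circuits $w_e$, $e\in J$, has $c(z_1)\prec_D0$. Lemma 5(i) gives $z_2$ between $0$ and $z_1$ with $c(z_2)\prec_D0$ and $\|z_2\|\le L$. Take $a\in Q$. Since $a+z$ is efficient, $a+z+z_2$ violates a bound of some arc $f$ in the support of $z_2$. Then $a_f$ is within $K$ of that bound, so coordinate $f$ is constant on $\Gamma$. It is not constant on $\mathcal A(B,J)$, because $f$ is in the support of $z_1$. Hence the dimension is at most $q-1$.

For the algorithm, repeat Proposition 1 at most $O(\log(1/\beta))$ times, until it succeeds, and list the nonempty sets $Q$ using Lemma 4 and feasible flow computations. One call of Lemma 6 looks for $z$. One further call for each integer $v\prec_Dc(z)$ with $\|v\|\le DK$ looks for $z'$. There are polynomially many calls, and the remaining error probability is divided among them. ∎

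## 5. Random costs

A random cost matrix is *$\phi$-smooth*, for $\phi\ge1$, if its entries are independent and have densities on $[-1,1]$ bounded by $\phi$. The network, $b,l,u$ and the densities are arbitrary, and are fixed before the costs are drawn.

Rounding the costs can change the vector of a flow by an amount proportional to the supply. We show that, with high probability, it nevertheless leaves the efficient set unchanged.

### 5.1. Sharp costs

For nonempty $I\subseteq\{1,\dots,q\}$, let $\Lambda_I$ be the set of $\lambda\ge0$ with sum one and support in $I$. Let $S_I(c)$ be the set of points of $P$ that minimize $\lambda c$ for some $\lambda\in\Lambda_I$. Write $S(c)=S_{\{1,\dots,q\}}(c)$, and let $\mathcal B(c)$ be the set of vertices of $P$ in $S(c)$.

**Definition 3** (Sharpness). For $\rho>0$, the matrix $c$ is *$\rho$-sharp* if

$$\max_{r\in I}c^r(y-x^*)\ge\rho\|y-x^*\|\qquad\text{for all } I,\ x^*\in S_I(c),\ y\in P. \tag{3}$$

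**Lemma 7** (Consequences of sharpness). *Let $c$ be $\rho$-sharp.*

*(i) For every $I$ and $x\in P$, some $x^*\in S_I(c)$ has $c^r(x^*-x)\le-\rho\|x^*-x\|$ for all $r\in I$.*

*(ii) The optimal face of every $\lambda c$, $\lambda\in\Lambda_I$, has dimension at most $q-1$.*

*(iii) If $\|c'-c\|\le\rho/(2m)$, then $S_I(c')\subseteq S_I(c)$ for every $I$, and $c'$ is $\rho/2$-sharp.*

*Proof.* (i) Let $x^*$ minimize $\max_{r\in I}c^r(y-x)$ over $y\in P$, with value $s$. By duality, $x^*$ minimizes $\lambda c$ for some $\lambda\in\Lambda_I$, and $c^r(x^*-x)=s$ on the support $I'$ of $\lambda$. Inequality (3) for $I'$ and $y=x$ gives $-s\ge\rho\|x-x^*\|$.

(ii) By (3), $c$ is injective on this face, and its image lies in a hyperplane of $\mathbb R^q$.

(iii) Let $x\in S_I(c')$ and take $x^*$ from (i). Then $c'^r(x^*-x)\le-\frac\rho2\|x^*-x\|$ for all $r\in I$, which forces $x=x^*$. This proves the inclusion. Inequality (3) for $c'$ and $\rho/2$ then follows from (3) for $c$. ∎

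**Proposition 2** (Random costs are sharp). *There is $\kappa_1=\kappa_1(q)$ with the following property. If $c$ is $\phi$-smooth, $0<\delta\le1/2$ and $t\ge(m\phi/\delta)^{\kappa_1}$, then with probability at least $1-\delta/2$ the matrix $c$ is $(4/t)$-sharp and $|\mathcal B(c)|\le t$.*

*Proof.* Almost surely, for every vertex, all square submatrices of $(c^r(w_e))_{r,\,e\notin T}$ are nonsingular. We assume this.

*Critical triples.* Call $(I,B,J)$ *critical* if $|J|=|I|-1$ and $F(B,J)$ is the optimal face of $\lambda c$ for some $\lambda\in\Lambda_I$ with support $I$. This $\lambda$ is the unique normalized left null vector $\lambda(M)$ of the matrix

$$M=M_B=(c^r(w_e))_{r\in I,\,e\in J},$$

and $\sigma_e\lambda c(w_e)>0$ for all $e\notin T\cup J$.

Let $x^*\in S_{I_0}(c)$, and let $B$ be a vertex of the smallest face containing $x^*$. The weights in $\Lambda_{I_0}$ for which $x^*$ is optimal form a polytope, cut out by equations and inequalities on the numbers $\lambda c(w_e)$. Take an extreme point $\lambda$ of it. Let $I$ be its support and let $J=\{e\notin T:\lambda c(w_e)=0\}$. Extremality gives $|J|\ge|I|-1$, and nonsingularity gives $|J|\le|I|-1$. So $x^*\in F(B,J)$ for a critical triple with $I\subseteq I_0$. In particular, every vertex of $\mathcal B(c)$ occurs in a critical triple.

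*Counting.* Fix $I$ and $J$, and put $k=|I|$. Let $\mathcal M$ be a measurable set of matrices in $[-m,m]^{I\times J}$ that have rank $k-1$ and a positive left null vector. For $B$ with $J\cap T_B=\emptyset$, let $\mathcal E(B,M)$ be the event

$$\sigma_e\,\lambda(M)c(w_e)>0\quad\text{for all } e\notin T_B\cup J.$$

It depends only on the costs outside $J$. Given those costs, $M_B$ has density at most $\phi^{k(k-1)}$. By Lemma 2, the expected number of $B$ with $(I,B,J)$ critical and $M_B\in\mathcal M$ is at most

$$\phi^{k(k-1)}\int_{\mathcal M}\sum_B\Pr[\mathcal E(B,M)]\,dM\ \le\ 2^{k-1}\phi^{k(k-1)}\operatorname{vol}(\mathcal M). \tag{4}$$

For $k=1$ the set consisting of the empty matrix has volume one. Summing over $I$ and $J$ gives $\mathbb E|\mathcal B(c)|=O((m\phi)^{q^2})$.

*Regularity.* For $0<\theta<1$, call a critical triple *regular* if

(a) all maximal minors of $M$ have absolute value at least $\theta^q$, and

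(b) $\sigma_e\lambda c(w_e)\ge\theta$ for all $e\notin T\cup J$.

Outside a null set, a determinant is the product of the ratios of its consecutive leading principal minors. Each ratio is a diagonal entry plus a function of other entries. If (a) fails, one of at most $q^2$ such ratios has absolute value below $\theta$. This happens on a fraction at most $q^2\theta$ of the cube $[-m,m]^{I\times J}$, and (4) applies.

To count the triples for which (b) fails on a given arc $f$, repeat the derivation of (4) with the inequality for $f$ replaced by $|\lambda(M)c(w_f)|<\theta$. The other inequalities depend only on costs outside $J\cup\{f\}$, and by Lemma 2 they hold for at most $2^k$ vertices with $f\notin T_B$. The new condition has conditional probability at most $2q\phi\theta$, because some entry of $\lambda(M)$ is at least $1/q$. Summing over $I$, $J$ and $f$, the expected number of irregular triples is $O((m\phi)^{q^2}\theta)$.

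*Regularity implies sharpness.* Let $(I,B,J)$ be regular, $x^*\in F(B,J)$ and $y\in P$. Put

$$z=y-x^*,\qquad s=\max_{r\in I}c^r(z),\qquad \zeta=\sum_{e\notin T\cup J}|z_e|,\qquad \Delta=q!\,m^q/\theta^q.$$

Since $\sigma_ez_e\ge0$ for $e\notin T\cup J$, condition (b) gives $0\le\theta\zeta\le\lambda c(z)\le s$. By (a) and Cramer's rule, $\lambda_r\ge1/\Delta$ for $r\in I$. Hence $|c^r(z)|\le\Delta s$ for $r\in I$. Entry $r$ of $Mz_J$ is $c^r(z)-\sum_{e\notin T\cup J}z_ec^r(w_e)$, so $\|Mz_J\|\le\Delta s+m\zeta\le2\Delta s$. Cramer's rule and (a) now give $\|z_J\|_1\le2\Delta^2s$. Therefore

$$\|z\|\le\|z_J\|_1+\zeta\le3\Delta^2s.$$

If all critical triples are regular, $c$ is thus $1/(3\Delta^2)$-sharp. Take $\theta$ to be a small constant times $\delta(m\phi)^{-q^2}$ and apply Markov's inequality to both expectations. ∎

### 5.2. Separation within one window

**Definition 4** (Separation). For $\gamma\ge0$, the matrix $c$ *$\gamma$-separates* a finite set $W\subseteq\mathbb Z^A$ if there is $E\subseteq W$ such that

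(a) for distinct $z,z'\in E$, some $r$ has $c^r(z')>c^r(z)+\gamma$, and

(b) for every $z\in W\setminus E$, some $z'\in E$ has $c^r(z')<c^r(z)-\gamma$ for all $r$.

In that case $E$ is the efficient set of $W$, and for $z\in E$ no other $z'\in W$ has $c(z')\le c(z)$. If moreover $W\subseteq[-K,K]^A$ and $\|c'-c\|\le\varepsilon\le\gamma/(2mK)$, then $c'$ $(\gamma-2mK\varepsilon)$-separates $W$ with the same $E$.

We use the following result of Brunsch and Röglin [7, Theorem 3 of the arXiv version, with a constant adversarial objective]. For a fixed $W\subseteq\{-K,\dots,K\}^A$ and $\psi$-smooth costs, the expected number of efficient points of $W$ is at most $(2K)^{2(q+1)^2}\cdot O(m^{2q}\psi^{q(q+1)})$.

**Lemma 8** (Separation of a fixed set). *For a fixed $W\subseteq\{-K,\dots,K\}^A$ and $0<\gamma\le1$, a $\psi$-smooth matrix fails to $\gamma$-separate $W$ with probability at most $\mathrm{poly}(m,K,\psi)\,\gamma^{1/3}$.*

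*Proof.* For $J\subseteq A$ with $|J|\le q$, let $U_J$ be the set of $z\in W$ that are efficient among the points of $W$ agreeing with $z$ on $J$. Applying the bound above to each of the at most $(2K+1)^q$ values of $z_J$ gives $\mathbb E|U_J|\le H$ for some $H=\mathrm{poly}(m,K,\psi)$.

The set $U_J$ does not depend on the costs in $J$. Given the other costs, a pair with $z_J\ne z'_J$ has $|c^r(z-z')|\le\gamma$ with probability at most $2\psi\gamma$. Also $\Pr[|U_J|>\gamma^{-1/3}]\le H\gamma^{1/3}$. Hence, except with probability $(m+1)^q(H+2q\psi)\gamma^{1/3}$,

$$|c^r(z-z')|>\gamma\quad\text{for all } r,\ \ |J|\le q,\ \ z,z'\in U_J\text{ with } z_J\ne z'_J. \tag{5}$$

Assume (5), and let $E$ be the efficient set of $W$. It is contained in every $U_J$. Distinct points of $E$ therefore differ by more than $\gamma$ in every objective, which gives (a).

Suppose that (b) fails for $z$. Among the inefficient points with cost at most $c(z)$, choose $z_0$ with the smallest sum of objectives. Every $z'$ that dominates $z_0$ is efficient. Since (b) fails, it satisfies $c^r(z)-\gamma\le c^r(z')\le c^r(z)$ for some $r$. Two such points cannot share the same $r$, so at most $q$ points dominate $z_0$. For each of them choose an arc on which it differs from $z_0$, and let $J$ be the set of these arcs. Then $z_0\in U_J$. By (5), any $z'$ that dominates $z_0$ has $c^r(z')<c^r(z_0)-\gamma\le c^r(z)-\gamma$ for all $r$, a contradiction. ∎

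### 5.3. A certificate for the whole efficient set

Given an integer $t\ge1$ and $0<\gamma\le1$, put

$$K=5m^3t^2,\qquad\varepsilon=\frac{\gamma}{2mK}\le\frac1{4mt}.$$

Let $\mathcal W(c)$ be the family of windows $W_K(a)$ with $B\in\mathcal B(c)$, $|J|\le q-1$ and $a\in\mathcal A(B,J)$. It depends on $c$ only through $\mathcal B(c)$. By Lemma 4 it has $|\mathcal B(c)|\cdot\mathrm{poly}(m,t)$ members.

**Definition 5** (Certified costs). A matrix $\hat c$ with $\|\hat c\|\le1$ is *$(t,\gamma)$-certified* if it is $(2/t)$-sharp, $|\mathcal B(\hat c)|\le t$, and it $\gamma$-separates every member of $\mathcal W(\hat c)$.

**Proposition 3** (Stability). *If $\hat c$ is $(t,\gamma)$-certified, all matrices within $\varepsilon$ of $\hat c$ have the same efficient set in $X$, and each is injective on it.*

*Proof.* Let $c'$ and $c''$ be two such matrices; both have norm at most 2. By Lemma 7(iii), both are $(1/t)$-sharp and $S(c')\subseteq S(\hat c)$. The same lemma applied to $c''$ gives $S(c')\subseteq S(c'')$.

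Let $x\in X$ be efficient for $c'$. Take $x^*\in S(c')$ from Lemma 7(i), and $x'\in X$ within distance $m$ of $x^*$. For every $r$,

$$c'^r(x'-x)\le2m^2-\|x^*-x\|/t.$$

Efficiency of $x$ therefore implies $\|x-x^*\|\le2m^2t$.

Now let $y\in X$ satisfy $c''(y)\le c''(x)$. Sharpness of $c''$ at $x^*$ gives

$$\|y-x^*\|\le t\max_rc''^r(y-x^*)\le t\max_rc''^r(x-x^*)\le4m^3t^2.$$

By Lemma 7(ii), $x^*$ lies in a face $F(B,J)$ with $B\in\mathcal B(\hat c)$ and $|J|\le q-1$. Let $a$ be its anchor. Both $x-a$ and $y-a$ belong to $W=W_K(a)\in\mathcal W(\hat c)$. The matrices $c'$ and $c''$ both $0$-separate $W$, with the same set $E$. Since $x$ is efficient for $c'$, we have $x-a\in E$. Separation by $c''$ then forces $y=x$.

Thus $x$ is efficient for $c''$ and is the only flow with its $c''$-vector. Exchanging $c'$ and $c''$ completes the proof. ∎

Lemma 8 cannot be applied directly to $\mathcal W(c)$, since this family depends on $c$. The next proof fixes a family containing it before the costs are fully exposed.

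**Proposition 4** (Random costs are certified). *There are positive integers $\kappa_2,\kappa_3$, depending only on $q$, with the following property. Let $c$ be $\phi$-smooth, let $0<\delta\le1/2$, let $t\ge(m\phi/\delta)^{\kappa_2}$ be an integer, and put $\gamma=t^{-\kappa_3}$. With probability at least $1-\delta$, every $\hat c$ with $\|\hat c\|\le1$ and $\|\hat c-c\|\le\varepsilon$ is $(t,\gamma)$-certified.*

*Proof.* Choose $\kappa_2\ge\kappa_1$ so that $t\ge\max\{m,\phi,(4q+2)/\delta\}$. Cut $[-1,1]$ into $2mt$ intervals of length $1/(mt)$. Their products divide the cost matrices into cells.

Call a cell *good* if it contains a $(4/t)$-sharp matrix $c^\circ$ with $|\mathcal B(c^\circ)|\le t$, and fix one such matrix in each good cell. By Proposition 2, $c$ lies in a good cell with probability at least $1-\delta/2$.

Call a cell *heavy* if each of its $qm$ intervals has probability at least $t^{-4}$ for the corresponding entry. The cell of $c$ fails to be heavy with probability at most $qm\cdot2mt\cdot t^{-4}\le2q/t$.

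Condition on a good and heavy cell. Every $\hat c$ in the statement satisfies $\|\hat c-c^\circ\|\le2/(mt)$. By Lemma 7(iii), it is $(2/t)$-sharp and $\mathcal B(\hat c)\subseteq\mathcal B(c^\circ)$. Hence $|\mathcal B(\hat c)|\le t$ and $\mathcal W(\hat c)\subseteq\mathcal W(c^\circ)$.

Under the conditioning, $\mathcal W(c^\circ)$ is a fixed family of $\mathrm{poly}(t)$ sets. The entries of $c$ remain independent, with densities at most $\phi t^4\le t^5$. By Lemma 8, $c$ fails to $2\gamma$-separate some member with probability at most $\mathrm{poly}(t)\gamma^{1/3}$. This polynomial does not depend on $\kappa_3$, so the probability is at most $1/t$ for large $\kappa_3$. When there is no failure, every $\hat c$ $\gamma$-separates all members. The total failure probability is at most $\delta/2+(2q+1)/t\le\delta$. ∎

### 5.4. The complete method

**Algorithm 1: Blocks for real costs.**

*Input:* the network, $b,l,u$, an error bound $\beta$, and access to the binary digits of $c$, where $\|c\|\le1$.

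For $j=1,2,\dots$, with $t=2^j$, $\gamma=t^{-\kappa_3}$ and an error allowance of $\beta2^{-j}$ for the round:

1. Round $c$ to a matrix $\hat c$ of multiples of $\varepsilon$, with $\|\hat c\|\le1$ and $\|\hat c-c\|\le\varepsilon$.
2. Test whether $\hat c$ is $(t,\gamma)$-certified.
3. If so, return the blocks of Theorem 1 for the integer costs $\hat c/\varepsilon$.

**Theorem 2** (Random costs). *For every fixed $q$ there is $\kappa$ such that the following holds for all networks and all $b,l,u$ with $X\ne\emptyset$. Let $c$ be $\phi$-smooth, let $0<\delta\le1/2$, and put $N=(m\phi/\delta)^\kappa$. With probability at least $1-\delta$ over $c$:*

*(i) every $c'$ with $\|c'-c\|\le1/N$ has the same efficient set as $c$ and is injective on it;*

*(ii) this efficient set is a disjoint union of at most $N$ blocks of dimension at most $q-1$;*

*(iii) with probability at least $1-\beta$ over its own random choices, Algorithm 1 returns such blocks after reading $O(\log N)$ digits of each cost, in time polynomial in $N$, $\langle b,l,u\rangle$ and $\log(1/\beta)$.*

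*Moreover, for every fixed $c$ with $\|c\|\le1$, the probability that Algorithm 1 returns a wrong answer is at most $\beta$.*

*Proof.* We first show that step 2 takes time polynomial in $m$, $t$, $\langle b,l,u\rangle$ and $\log(1/\beta)$.

List $\mathcal B(\hat c)$ by Lemma 3, and reject if it has more than $t$ vertices. For every $I$, every listed $B$ and every $J$ with $|J|\le q$, test by linear programming whether all of $F(B,J)$ minimizes $\lambda\hat c$ for some $\lambda\in\Lambda_I$. If this happens with $|J|=q$, reject, as Lemma 7(ii) allows. Otherwise the faces found cover $S_I(\hat c)$. Sharpness fails on such a face if and only if, for some arc $f$ and some choice of sign, the linear system

$$x^*\in F(B,J),\quad y\in P,\quad \hat c^r(y-x^*)<\pm\tfrac2t(y_f-x^*_f)\quad(r\in I)$$

is feasible.

Next list $\mathcal W(\hat c)$ by Lemma 4. For each window, apply Lemma 6 to $\hat c/\varepsilon$ and each of the polynomially many possible cost vectors. This lists the attained vectors, each with a preimage. Another $2m$ calls, each forcing one coordinate above or below its value in that preimage, decide whether the preimage is unique. Reject if a nondominated vector has two preimages. Otherwise Definition 4 can be checked on the list of vectors.

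With probability at least $1-\beta$, no randomized subroutine fails in any round. If a round then accepts, Proposition 3 shows that $c$ and $\hat c$ have the same efficient set and that $\hat c$ is injective on it. This set is therefore the only minimal complete set for $\hat c$, and the output is correct.

Finally, let $t$ be the smallest power of two with $t\ge(m\phi/\delta)^{\kappa_2}$, and assume the event of Proposition 4 for this $t$. Here $1/\varepsilon$ is an integer bounded by a polynomial in $m\phi/\delta$. The matrix $c$ is itself certified, so Proposition 3 gives (i). Its rounding $\hat c$ is also certified, so Theorem 1 with $C=1/\varepsilon$ gives (ii). If no subroutine fails, the algorithm stops in this round at the latest, which gives (iii). ∎

## 6. Counting and enumeration

The next result applies to the blocks of Theorem 1. It also applies to those of Theorem 2, with any rational matrix within $1/N$ of $c$, for example a sufficiently long truncation of $c$.

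**Corollary 1** (Use of the blocks). *Fix $q$, and let $c$ be rational. Suppose that disjoint blocks of dimension at most $q-1$, whose union is a minimal complete set, are given. In deterministic time polynomial in the length of all the data, one can compute $|Y_N|$, the nadir point (the componentwise maximum of $Y_N$), and the number of nondominated vectors in any given rational box. After polynomial preprocessing, $Y_N$ can be listed without repetitions, with $O(1)$ arithmetic operations between consecutive vectors.*

*Proof.* In each block, tighten the bounds of every arc to its minimum and maximum flow. The arcs that are not fixed then form a subgraph whose cycle space has the dimension $k\le q-1$ of the block. Using the fundamental circuits of a maximal forest of this subgraph, write the block as

$$\Big\{x^0+\sum_{i=1}^ks_iw_i:\ s\in\Pi\cap\mathbb Z^k\Big\}.$$

The inequalities of the polytope $\Pi$ have coefficients in $\{0,\pm1\}$, so at most $3^k$ of them are needed. Barvinok's algorithm [3] counts the integer points of a rational polytope of fixed dimension in polynomial time. This gives both counts. Each objective is maximized over a block by one minimum cost flow computation.

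Up to a constant, $s_i$ is the flow on one arc. Suppose that integers $s_1,\dots,s_{i-1}$ extend to a point of $\Pi$. By total unimodularity, the possible values of $s_i$ form an interval with integer ends, and every integer in it extends to an integer point of $\Pi$. The ends are obtained by elimination in a system of constant size. So $k$ nested loops list the block and never enter an empty branch. Each vector $c(x^0)+\sum_is_ic(w_i)$ takes $O(1)$ operations. ∎

A set $\{y:y\le h\}$ contains a feasible vector exactly when it contains a nondominated one. The same blocks therefore decide, exactly and for every box of the search region, whether the box contains a feasible vector.

## 7. Conclusions

For a fixed number of objectives, and costs that are small integers or independently perturbed, large supplies and capacities make the blocks of efficient flows larger, but the bound on their number stays the same. The blocks can be computed in time that depends on the supplies and capacities only through their binary length, and the enumeration that follows has no sterile branch. The existence statement of Theorem 1 and parts (i) and (ii) of Theorem 2 use only total unimodularity. With bases in place of spanning trees, they hold for any totally unimodular system of equations with integer right-hand side and integer bounds.

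The dependence on $C$ in Theorem 1 cannot be replaced by a polynomial in $\log C$. Take $k$ directed cycles of unit capacity that share only one node, with zero balances and total costs $(2^i,-2^i)$, $i=1,\dots,k$. There are $2^k$ nondominated vectors, and a block of dimension at most one contains at most two flows. An exact matching subroutine is also unavoidable: with $c^2=-c^1$, the set $Y_N$ lists all attainable costs, so computing it solves bipartite exact matching. Du [11] has announced a deterministic algorithm for that problem, on which we do not rely.

The degrees of our polynomials are large, especially in Theorem 2, and we claim no practical advantage over the method of [26]. Determining the right exponents, and deciding whether the expected number of blocks under random costs is polynomial, remain open.
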